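\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[vlined,ruled]{algorithm2e}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\vol}{vol}

\title{Pareto Optimization Solves Random Knapsack Problems\\ Exactly in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Runtime analyses of Pareto optimization for NP-hard subset selection problems usually recover the guarantee of a greedy algorithm. We prove that on random knapsack problems with $n$ items and any fixed number $d$ of constraints, Pareto optimization finds the exact optimum in polynomial time. With sliding window selection and standard bit mutation, $O(n^{2d+1}\log^{d+1}n)$ fitness evaluations suffice with probability $1-o(1)$. The costs are real numbers, and the bound does not depend on the population size. The classical GSEMO also finds the optimum in polynomial time when it is given the costs to $O(\log n)$ bits. These results follow from a structural theorem: with high probability, the items of the optimal solution can be ordered so that every prefix is Pareto optimal.
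\end{abstract}

\section{Introduction}

Pareto optimization treats the costs of a constrained problem as additional objectives, runs a multi-objective evolutionary algorithm such as GSEMO, and returns the best feasible individual. The standard analyses show that the population can imitate a greedy algorithm and therefore inherits its approximation ratio~\cite{FN15,QSYT17,Cra21}. In experiments the method often does better than greedy, which this type of argument cannot explain.

A second difficulty is the size of the population. Neumann and Witt~\cite{NW23} removed it from the runtime bounds by choosing parents from a window of cost values that moves from $0$ to the budget. Their theorems give approximation ratios and need integer costs. Their experiments show the largest advantage over GSEMO for real costs drawn uniformly from $[0.5,1.5]$. For such random costs the Pareto front has polynomial expected size~\cite{BRV07,BR15}. This does not bound the population, because the solutions visited by the algorithm depend on the costs.

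We ask what Pareto optimization achieves on the most basic problem with random costs, the random knapsack problem. Tailored algorithms solve it in polynomial time~\cite{GM84,DF89}. So do the dynamic program of Nemhauser and Ullmann~\cite{NU69} for one constraint, as shown by Beier and V\"ocking~\cite{BV04}, and branch-and-bound for a fixed number of constraints, as shown by Dey, Dubey and Molinaro~\cite{DDM21}. We are not aware of a corresponding result for a general-purpose evolutionary algorithm. Known analyses give approximations~\cite{Wit05,KB06}, treat instances on which greedy is optimal~\cite{NS18}, or build a dynamic program into the representation~\cite{DENTT11}.

The obstacle is that GSEMO discards dominated solutions. If all solutions near the optimum are dominated, the population may lose every short route to it. Pareto sets of knapsack problems can indeed be disconnected~\cite{GKR11}, although experiments indicate that they are well connected on random instances~\cite{LPF13}.

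\subsection{Our contribution}

We prove that, with high probability, the optimum of a random knapsack problem can be built from the empty set, one item at a time, through Pareto optimal solutions only. Each of these solutions remains the best one when its cost is relaxed by $1/(n\ln n)$. The result holds for any fixed number $d$ of constraints and for items drawn uniformly from any convex body, so profits and costs may be correlated.

A sliding window passes these solutions in the right order and stays at each of them long enough to produce the next. One sweep therefore finds the optimum. For $d=1$ it takes $O(n^3\log^2n)$ evaluations and also solves almost all smaller budgets exactly. After rounding the costs, we obtain polynomial bounds for the unchanged GSEMO and, for $d=1$, for the unchanged algorithm of~\cite{NW23}. Tailored algorithms are faster, but the algorithms studied here only flip random bits and compare objective values.

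The proof shows that the optimum differs from a greedy solution in $\Theta(\log n)$ items, so no single mutation is likely to bridge the two. Each of these items incurs a penalty, and the number of solutions grows exponentially with the total penalty. The optimum appears at about the level where solutions become dense enough to compete with each other. Deleting its added items in order of decreasing penalty takes us below this level at once. There, competitors are rare, and the remaining solutions are unlikely to be dominated.

Measuring solutions against a greedy solution by reduced profits goes back to~\cite{Lue82,GM84,DF89}, and our notion of isolation is related to the loser gap of~\cite{BV06}. We count solutions with the product measure known from random integer partitions~\cite{Fri93}; our large penalties correspond to the largest parts of a partition~\cite{EL41}. Second moments and random shifts of subset sums were used by Lueker~\cite{Lue82,Lue98}.

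Section~\ref{sec:prelim} defines the problem and Section~\ref{sec:alg} the algorithms. Section~\ref{sec:runtime} states the structural theorem and derives the runtime bounds. Section~\ref{sec:structure} proves the structural theorem, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}
\label{sec:prelim}

We identify bit strings with subsets of $\{1,\dots,n\}$. Item $i$ has a profit $p_i\ge0$ and a cost vector $c_i\in[0,\infty)^d$. Let $f(x)=\sum_{i\in x}p_i$ and $c(x)=\sum_{i\in x}c_i$. Inequalities between vectors are meant componentwise, $\one$ is the all-ones vector, and $|v|$ is the Euclidean norm.

\begin{definition}[Random Knapsack Problem]
\label{def:model}
Fix $d\ge1$, a compact convex set $K\subset[0,\infty)^{1+d}$ with nonempty interior, and $\lambda_0\in(0,\infty)^d$ such that the hyperplane $p=\lambda_0\cdot c$ meets the interior of $K$. Draw $(p_1,c_1),\dots,(p_n,c_n)$ independently and uniformly from $K$, and let
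\[
B=n\,\E\big[c_1\,1_{\{p_1>\lambda_0\cdot c_1\}}\big].
\]
The task is to find the solution $x^*$ that maximizes $f(x)$ subject to $c(x)\le B$.
\end{definition}

The form of $B$ says that the budgets are linear in $n$ and that every constraint is binding. For $d=1$ it allows every $B=\beta n$ with $0<\beta<\E[c_1]$. For $K=[0,1]\times[\alpha,\alpha+1]^d$ it allows, by symmetry, every $B=\beta n\one$ with $0<\beta<\alpha+1/2$. Here $\alpha=0$ is the classical model, and $\alpha=1/2$ gives the cost distribution of~\cite{NW23}. Other choices of $K$ give continuous analogues of the weakly and almost strongly correlated benchmarks~\cite{Pis05}.

Asymptotic notation refers to $n\to\infty$, with constants depending on $d$, $K$ and $\lambda_0$. Almost surely all solutions have different profits, and we assume this. Throughout,
\[
s=\ln n,\qquad \delta=\frac1{ns}.
\]
For $\lambda\in(0,\infty)^d$, the \emph{greedy solution} is $g_\lambda=\{i: p_i>\lambda\cdot c_i\}$.

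We write $x\succeq y$ if $f(x)\ge f(y)$ and $c(x)\le c(y)$, and $x\succ y$ if in addition their objective vectors differ. We need the following strengthening of Pareto optimality.

\begin{definition}
A solution $x$ is \emph{isolated} if $f(y)<f(x)$ for every $y\ne x$ with $c(y)\le c(x)+\delta\one$. A \emph{chain} is a sequence $\emptyset=x_0\subset x_1\subset\dots\subset x_k$ of isolated solutions in which $x_j$ has $j$ items.
\end{definition}

\section{Sliding Window GSEMO for Real Costs}
\label{sec:alg}

GSEMO starts with the population $P=\{\emptyset\}$. In each step it picks a parent uniformly from $P$ and flips each bit independently with probability $1/n$. Unless the offspring is strictly dominated, it joins $P$ and replaces the individuals that it weakly dominates. A mutation flips one prescribed bit and no other with probability at least $1/(en)$. Runtime is the number of fitness evaluations.

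The SW-GSEMO of~\cite{NW23} has one cost function and a time limit $t_{\max}$. In step $t$ it sets $\hat c=tB/t_{\max}$ and picks the parent uniformly among the individuals with cost in $[\lfloor\hat c\rfloor,\lceil\hat c\rceil]$, or from all of $P$ if there is none.

With real costs this window can hold many individuals. Algorithm~\ref{alg:sw} narrows it to one, the best individual that respects the current bound $\hat c$. Such a choice under a growing bound also appears in~\cite{Cra21,NR24}. For $d=1$ the bound moves from $0$ to $B$ at constant speed, as in~\cite{NW23}.

\begin{algorithm}[ht]
$P\leftarrow\{\emptyset\}$\;
\ForEach{$\hat c\in\delta\mathbb Z^d$ with $0\le\hat c\le B$, in lexicographic order}{
 \For{$\lceil 2en\ln n\rceil$ steps}{
  $x\leftarrow\arg\max\{f(z): z\in P,\ c(z)\le\hat c\}$\;
  obtain $y$ by flipping each bit of $x$ independently with probability $1/n$\;
  \If{no $z\in P$ satisfies $z\succ y$}{
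   delete all $z$ with $y\succeq z$ from $P$, and insert $y$\;}
 }
}
\Return{the best $x\in P$ with $c(x)\le B$}\;
\caption{Sliding window GSEMO for real costs}
\label{alg:sw}
\end{algorithm}

\section{Polynomial Runtime Bounds for Exact Optimization}
\label{sec:runtime}

The analyses in~\cite{FN15,QSYT17,NW23} follow a sequence of individuals that are at least as good as certain greedy solutions. We follow a sequence of Pareto optimal solutions that ends in the optimum. The next theorem provides it and is proved in Section~\ref{sec:structure}.

\begin{theorem}
\label{thm:chain}
With probability $1-o(1)$, the optimum $x^*$ of the random knapsack problem is the last member of a chain and satisfies $c(x^*)\le B-\delta\one$.
\end{theorem}

\begin{theorem}
\label{thm:sw}
Algorithm~\ref{alg:sw} uses $O(n^{2d+1}\log^{d+1}n)$ evaluations and returns $x^*$ with probability $1-o(1)$. If $d=1$, its final population contains the optimum for every budget in $[0,B]$ outside a set of expected length $o(n)$.
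\end{theorem}

\begin{proof}
There are $O((n/\delta)^d)$ values of $\hat c$, which gives the number of evaluations.

Fix an instance and a chain $x_0,\dots,x_k$ with $c(x_k)\le B-\delta\one$. Once generated, an isolated solution enters $P$ and stays there. Round each coordinate of $c(x_j)$ up to a multiple of $\delta$, and call the result $\hat c_j$. Then $c(x_j)\le\hat c_j\le c(x_j)+\delta\one\le B$, so $x_j$ is the best of all solutions with cost at most $\hat c_j$. In particular the vectors $\hat c_0\le\hat c_1\le\dots\le\hat c_k$ are distinct, and the algorithm visits them in this order.

If $x_j\in P$ when the window reaches $\hat c_j$, then $x_j$ is the parent in every step at $\hat c_j$. The probability that none of these steps creates $x_{j+1}$ is at most $(1-1/(en))^{2en\ln n}\le n^{-2}$. Hence $x_k$ is found with probability at least $1-1/n$, and Theorem~\ref{thm:chain} gives the first claim.

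For $d=1$, the same argument applies to the optimum for the budget $\beta n$, for each fixed $\beta\in(0,B/n)$. Integrating the failure probability over $\beta$ gives the second claim by dominated convergence.
\end{proof}

\subsection{The Classical Algorithms}

The original selection rules also work if the costs are rounded. Let $Q=\lceil n/\delta\rceil$. We give the algorithms the integer costs $\tilde c_i=\lceil Qc_i\rceil$ and the budget $\tilde B=\lfloor QB\rfloor$, rounded componentwise. The solution $x^*$ is still the optimum of the unrounded instance.

\begin{theorem}
\label{thm:classical}
With probability $1-o(1)$ over the instance, $x^*$ is also the optimum of the rounded instance, and the following holds for the rounded instance.
\begin{enumerate}
\item GSEMO finds $x^*$ in expected time $O(n^{3d+2}\log^dn)$.
\item If $d=1$, SW-GSEMO with $t_{\max}=\lceil5en\ln n\rceil\tilde B=O(n^4\log^2n)$ finds $x^*$ with probability at least $1-1/n$.
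\end{enumerate}
\end{theorem}

\begin{proof}
Take the chain of Theorem~\ref{thm:chain}. Every solution satisfies $Qc(x)\le\tilde c(x)\le Q(c(x)+\delta\one)$. Thus $x^*$ remains feasible, and no infeasible solution becomes feasible. Also, $\tilde c(y)\le\tilde c(x_j)$ implies $c(y)\le c(x_j)+\delta\one$. So no other solution weakly dominates $x_j$ after rounding, and $x_j$ stays in the population once generated.

The population has at most one individual per cost vector, hence size $O((Qn)^d)$. GSEMO therefore turns $x_j$ into $x_{j+1}$ in expected time $O(n(Qn)^d)$, and at most $n$ such steps are needed.

The window of SW-GSEMO holds at most two individuals. If $x_j\in P$, it holds $x_j$ during the at least $4en\ln n$ steps with $\lfloor\hat c\rfloor=\tilde c(x_j)$. These steps fail to create $x_{j+1}$ with probability at most $n^{-2}$. Since $\tilde c(x_{j+1})>\tilde c(x_j)$, induction and a union bound finish the proof.
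\end{proof}

\section{Structure of the Optimal Solution}
\label{sec:structure}

We now prove Theorem~\ref{thm:chain}. We first fix a multiplier $\lambda$ and study all budgets near $c(g_\lambda)$. Section~\ref{sec:final} transfers the result to the budget $B$.

For given $\lambda$, let $a_i=p_i-\lambda\cdot c_i$ be the \emph{reduced profit} of item $i$, and let $\mathbf a=(a_1,\dots,a_n)$. Consider the sections $I(a)=\{c:(a+\lambda\cdot c,c)\in K\}$. By Definition~\ref{def:model}, there are a closed ball $\Lambda\subset(0,\infty)^d$ around $\lambda_0$, a point $c^\circ$ and constants $\ell,a_0>0$ such that $I(a)$ contains the ball of radius $4\ell$ around $c^\circ$ whenever $\lambda\in\Lambda$ and $|a|\le a_0$. All estimates below are uniform in $\lambda\in\Lambda$. We use two facts.

\begin{itemize}
\item[(F1)] Given $\mathbf a$, the costs are independent and $c_i$ is uniform on $I(a_i)$. The density of $a_i$ at $a$ is $\vol I(a)/\vol K$. We write $\kappa=\Theta(1)$ for its value at $0$. By convexity, each of $I(a)$ and $I(0)$ contains the other one shrunk towards $c^\circ$ by a factor $1-O(|a|)$. Hence $\vol(I(a)\sd I(0))=O(|a|)$.
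\item[(F2)] Given $\mathbf a$, a sum with signs $\pm1$ of the costs of $k\ge1$ items with $|a_i|\le a_0$ has density $O(k^{-d/2})$. Indeed, its density is log-concave and its covariance has smallest eigenvalue $\Omega(k)$. A log-concave density on $\R^d$ with identity covariance is bounded by a constant depending only on $d$~\cite{LV07}.
\end{itemize}

\subsection{Greedy Solutions}

Most members of the chain are greedy solutions. Call an item \emph{tiny} if $c_i\le\delta\one$. A tiny item exists with probability $O(n\delta)=o(1)$.

\begin{lemma}
\label{lem:greedy}
Let $\lambda\in\Lambda$. The probability that no item is tiny and some $g_{\tau\lambda}$, $\tau>0$, is not isolated is $O(n^{1-d}/s)$.
\end{lemma}

\begin{proof}
Let $x$ be such a greedy solution, and let $y\ne x$ satisfy $f(y)\ge f(x)$ and $c(y)\le c(x)+\delta\one$. Then $x$ does not contain all items. Let $h$ be the item outside $x$ with the largest ratio $\tau_h=p_h/(\lambda\cdot c_h)$. We have
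\[
\sum_{i\in x\sd y}|p_i-\tau_h\lambda\cdot c_i|=\tau_h\,\lambda\cdot(c(y)-c(x))-(f(y)-f(x)).
\]
So $\lambda\cdot(c(y)-c(x))\ge0$, and therefore $|c(y)-c(x)|=O(\delta)$. Moreover, every $i\in x\sd y$ lies in the slab $|p_i/\tau_h-\lambda\cdot c_i|=O(\delta)$. Since $h$ is not tiny, $\tau_h=O(1/\delta)$ and the set $J=(x\sd y)\setminus\{h\}$ is nonempty.

Condition on $(p_h,c_h)$. For $|J|=k$ there are at most $2(2n)^k$ choices of $x\sd y$ together with its signs. The first $k-1$ items of $J$ lie in the slab with probability $O(\delta)$ each. The last item needs its cost in a given ball of radius $O(\delta)$ and then its profit in a given interval of length $O(\tau_h\delta)$. This has probability $O(\tau_h\delta^{d+1})$. As $n\delta\to0$, the sum over $k$ is $O(n\tau_h\delta^{d+1})$.

Finally, $\Pr[\tau_h>t]=O(1/t)$, so the expectation of $\tau_h$ on the event $\tau_h=O(1/\delta)$ is $O(s)$. Summing over $h$ gives $O(n^2\delta^{d+1}s)=O(n^{1-d}/s)$.
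\end{proof}

\subsection{Deviations from a Greedy Solution}

Fix $\lambda\in\Lambda$, write $g=g_\lambda$, and put
\[
\nu=\frac{3ds}{\pi^2},\qquad \gamma=\frac{\kappa n}{\nu}=\Theta(n/s),\qquad r_i=\gamma|a_i|.
\]
We call $r_i$ the \emph{penalty} of item $i$. Its \emph{sign} is $\sigma_i=-1$ if $i\in g$ and $\sigma_i=+1$ otherwise. We describe a solution $x$ by $D=x\sd g$. The items of $D$ with sign $+1$ are its \emph{extra items}. Those with sign $-1$ are its \emph{holes} and form the set $H(D)$. Let
\[
R(D)=\sum_{i\in D}r_i,\qquad W(D)=\sum_{i\in D}\sigma_ic_i=c(x)-c(g).
\]
For $u\in\R^d$, define $\gap_u(D)=R(D)+\gamma\lambda\cdot(u-W(D))$ if $W(D)\le u$, and $\gap_u(D)=\infty$ otherwise. If $x$ is feasible for the budget $c(g)+u$, then
\begin{equation}
\label{eq:gap}
f(x)=f(g)+\lambda\cdot u-\gap_u(D)/\gamma .
\end{equation}
So the optimum for this budget minimizes the gap. For $R(D)\le z$, the set $\{u:\gap_u(D)\le z\}$ is a simplex determined by $\mathbf a$ and translated by $W(D)$, and
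\begin{equation}
\label{eq:simplex}
\vol\{u:\gap_u(D)\le z\}=O\big((z-R(D))^d\gamma^{-d}\big).
\end{equation}

The \emph{core} is $C=\{i:|a_i|\le s^7/n\}$. Every $D$ with $R(D)\le ds$ lies in $C$. Let $Z=\prod_{i\in C}(1+e^{-r_i})$, and let $\mu(D)=e^{-R(D)}/Z$ for $D\subseteq C$. Under $\mu$, the items belong to $D$ independently with probabilities $q_i=1/(1+e^{r_i})$. Put $v_i=(r_i,\sigma_ic_i)\in\R^{d+1}$.

Let $\omega$ be a large constant. We call the instance \emph{regular} if the following conditions hold, where all sums are over the core.
\begin{itemize}
\item[(R1)] $|C|\le s^8$ and $\sum(1+r_i)^3e^{-r_i/2}=O(s)$. Up to errors of at most $\omega\sqrt s$,
\[
\ln Z=\frac{ds}2,\qquad \sum q_i=\frac{6\ln2}{\pi^2}\,ds,\qquad \sum_{\sigma_i=+1}q_ir_i=\frac{ds}4,\qquad\sum_{\sigma_i=-1}q_ir_i=\frac{ds}4 .
\]
For each $t\in\{0,1,0.2\ln s,0.9\ln s\}$, at least $\nu/2$ items of each sign have $t<r_i<t+1$.
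\item[(R2)] $|\sum q_i\sigma_ic_i|\le\omega\sqrt s$. The matrix $\sum_{1<r_i<2}v_iv_i^{\top}$ has smallest eigenvalue $\Omega(s)$. Every item with $r_i\le ds$ has $\lambda\cdot c_i\ge s^{-3}$.
\end{itemize}
Condition (R1) depends only on $\mathbf a$, and (R2) depends also on the costs of the core items.

With suitable implied constants, the instance is regular with probability $1-O(\omega^{-2})-o(1)$. To see this, note that each sum above has the form $\sum\psi(\gamma a_i,c_i)$ for a bounded function $\psi$ that, in its first argument, decays exponentially or is supported on a set of bounded length. By (F1), its expectation is $\nu\int_\R\bar\psi(t)\,dt+o(1)$, where $\bar\psi(t)$ is the average of $\psi(t,\cdot)$ over $I(0)$, and its variance is $O(s)$. We have
\[
\int_0^\infty\ln(1+e^{-t})\,dt=\int_0^\infty\frac{t\,dt}{1+e^t}=\frac{\pi^2}{12},\qquad\int_0^\infty\frac{dt}{1+e^t}=\ln2 .
\]
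The two signs cancel in the first sum of (R2). The matrix has expectation $o(1)$ plus $2\nu$ times a block diagonal matrix, whose blocks are $7/3$ and the positive definite average of $cc^\top$ over $I(0)$. Chebyshev's inequality now gives all conditions on sums and on unit intervals. The other two follow from Markov's inequality, since $\E|C|=O(s^7)$ and the expected number of items violating the last condition is $O(s^2\cdot s^{-3})$.

We define the critical level $z_0$ and a slightly higher level $z^*$ by
\[
Ze^{z_0}=\gamma^ds^{(d+1)/2},\qquad z^*=z_0+0.2\ln s .
\]
Under (R1), both equal $ds/2+O(\sqrt s)$. Until Section~\ref{sec:final}, constants may depend on $\omega$.

Call $D\subseteq C$ \emph{typical} if $0.4ds\le|D|\le0.5ds$, if $R(H(D))\le0.3ds$, and if $D$ has at least three extra items of penalty at least $0.9\ln s$. Call $Y\subseteq C$ \emph{far from} $D$ if $|Y\setminus D|\ge s/\ln^2s$. Both notions depend only on $\mathbf a$.

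\begin{lemma}
\label{lem:count}
Condition on a vector $\mathbf a$ that satisfies (R1).
\begin{enumerate}
\item[(a)] For every $z$, we have $\sum_{D\subseteq C:\,R(D)\le z}(1+z-R(D))^d=O(\gamma^ds^{d/2}e^{z-z_0})$.
\item[(b)] The sum of $e^{z^*-R(D)}$ over all $D\subseteq C$ that are not typical is at most $\gamma^d\exp(-\Omega(s^{0.1}))$.
\item[(c)] Let $D$ be typical. Then $W(D)$ has density $O(s^{-d/2})$. All but $n^{0.35d}$ sets $Y\subseteq C$ are far from $D$. If $Y$ is far from $D$, then $W(Y)$ has density at most $s^{-d/2+o(1)}$ given the costs of the items in $D$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Apply the Berry--Esseen theorem to the items with $1<r_i<2$, conditioning on the others. It shows that, under $\mu$, $R(D)$ lies in any given unit interval with probability $O(s^{-1/2})$. Hence $O(Ze^{z-j}s^{-1/2})$ sets have $z-j-1<R(D)\le z-j$. Multiply by $(j+2)^d$ and sum over $j\ge0$.

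(b) The sum is $Ze^{z^*}=\gamma^ds^{O(1)}$ times the $\mu$-probability of not being typical. The mean of $|D|$ is $(0.421\ldots+o(1))ds$. The mean number of extra items of penalty at least $0.9\ln s$ is $\Omega(s^{0.1})$. By Chernoff bounds, the first and third condition fail with probability $\exp(-\Omega(s^{0.1}))$. For $0<\theta\le1/2$, the inequality $e^t-1\le t+t^2e^t$ for $t\ge0$ gives
\[
\E_\mu\, e^{\theta R(H(D))}\le\exp\Big(\theta\sum_{\sigma_i=-1}q_ir_i+\theta^2\sum r_i^2e^{-r_i/2}\Big).
\]
Taking a small constant $\theta$ shows that $R(H(D))>0.3ds$ has probability $e^{-\Omega(s)}$.

(c) The density bounds are (F2) applied to $D$ and to $Y\setminus D$. The number of sets that are not far from $D$ is at most $2^{|D|}(|C|+1)^{s/\ln^2s}\le n^{(\ln2)d/2+o(1)}\le n^{0.35d}$.
\end{proof}

Let $U$ be another constant. A random subset of $\R^d$ is \emph{negligible} if, on regular instances, it is determined by $\mathbf a$ and the core costs, and its intersection with $[-U,U]^d$ has expected volume $o(1)$. In this expectation, instances that are not regular count as zero.

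\subsection{Existence of a Solution with Small Gap}

We need a local limit estimate. It follows by the usual smoothing argument, as in~\cite{Sto65}.

\begin{lemma}
\label{lem:llt}
For all $k$ and $C_0$ there is an $L$ with the following property. Let $X=\sum\xi_iv_i$, where $v_i\in\R^k$ and the $\xi_i$ are independent Bernoulli variables with means $q_i$. Suppose that $\sum q_i(1+|v_i|)^3\le C_0s$ and that $\sum_{|v_i|\le C_0}q_i(1-q_i)v_iv_i^\top$ has smallest eigenvalue at least $s/C_0$. If $|z-\E X|=O(\sqrt s)$, then $\Pr[|X-z|\le L]=\Omega(s^{-k/2})$ as $s\to\infty$.
\end{lemma}

\begin{proof}
Take a real Schwartz function $\chi\ne0$ with $|\chi|\le1$ whose Fourier transform is supported in the ball of radius $1/(2C_0)$. Put $\psi(x)=(1-|x|^2/L^2)\chi(x)^2$, with $L$ so large that $\int\psi>0$. Then $\psi(x)\le1_{\{|x|\le L\}}$, and $\hat\psi$ is supported in the ball of radius $1/C_0$.

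For $\theta$ in this ball, the bound $1-\cos t\ge t^2/4$ for $|t|\le1$ gives $|\E e^{\mathrm i\theta\cdot X}|\le\exp(-s|\theta|^2/(4C_0))$. By Fourier inversion,
\[
s^{k/2}\,\E\psi(X-z)=(2\pi)^{-k}\int\hat\psi(\theta/\sqrt s)\,\E e^{\mathrm i\theta\cdot(X-z)/\sqrt s}\,d\theta .
\]
The matrix $\Sigma=\operatorname{Cov}(X)/s$ has its eigenvalues in $[1/C_0,C_0]$. By the third moment bound, the characteristic function of $(X-\E X)/\sqrt s$ equals $\exp(-\theta^\top\Sigma\theta/2)+o(1)$ for each fixed $\theta$. By dominated convergence, the right-hand side is $o(1)$ plus $\int\psi$ times the $N(0,\Sigma)$ density at $(z-\E X)/\sqrt s$. This is $\Omega(1)$.
\end{proof}

\begin{lemma}
\label{lem:exist}
The set of all $u$ such that no $D\subseteq C$ has $\gap_u(D)\le z^*$ is negligible.
\end{lemma}

\begin{proof}
Fix $u\in[-U,U]^d$ and condition on $\mathbf a$ satisfying (R1). We show that the probability that (R2) holds and no such $D$ exists is $o(1)$, uniformly in $u$.

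Using only $\mathbf a$, reserve two groups of items. The first consists of $M=\lceil\sqrt{\ln s}\rceil$ disjoint pairs, each with one item of either sign and with penalties below $1$. The second consists of $\lceil s^{0.15}\rceil$ items of sign $+1$ with penalties in $(0.2\ln s,0.2\ln s+1)$. Let $C'$ be the rest of the core. Passing from $C$ to $C'$ changes $Z$ by a factor $s^{-o(1)}$ and the $\mu$-mean of $(R(D),W(D))$ by $O(M)$.

\emph{Many sets have bounded $W$.} Let $z_1=z_0-0.1\ln s$. On a regular instance, Lemma~\ref{lem:llt} applies to the vectors $v_i$, $i\in C'$, and the point $(z_1-L,0)$. Each set in the resulting ball has $z_1-2L\le R(D)\le z_1$, and so has probability at most $s^{o(1)}e^{-z_1}/Z$. Hence at least
\[
s^{-(d+1)/2-o(1)}Ze^{z_1}=\gamma^ds^{-0.1-o(1)}
\]
sets $D\subseteq C'$ satisfy $R(D)\le z_1$ and $|W(D)|\le L$. By Lemma~\ref{lem:count}(b), this remains true if we count typical sets only.

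\emph{Few of them collide.} Consider ordered pairs $D\ne Y$ of typical subsets of $C'$ with penalty at most $z_1$ such that $|W(D)|\le L$ and $|W(D)-W(Y)|\le\sqrt d/\gamma$. By Lemma~\ref{lem:count}(a), there are $N=O(\gamma^ds^{d/2-0.1})$ sets of penalty at most $z_1$. Use Lemma~\ref{lem:count}(c) if $Y$ is far from $D$, and (F2) for $D\sd Y$ otherwise. The expected number of pairs is at most
\[
N^2\gamma^{-d}s^{-d+o(1)}+O(Nn^{0.35d}\gamma^{-d})\le\gamma^ds^{-0.2+o(1)} .
\]
With probability $1-o(1)$ it is below $\gamma^ds^{-0.15}$. After discarding the sets in these pairs, at least $\gamma^ds^{-0.11}$ sets remain, and their cubes $W(D)+[0,1/\gamma]^d$ are disjoint. The union $A$ of these cubes lies in a ball of constant radius around $0$ and has volume at least $s^{-0.11}$. Each $u'\in A$ has $\gap_{u'}(D)\le z_1+O(1)$ for some $D\subseteq C'$.

\emph{The reserved items move $u$ into $A$.} Condition on costs in $C'$ for which such a set $A$ exists. The reserved costs are still independent. Some ball of radius $\ell$, with centre $b$, meets $A$ in volume $\Omega(s^{-0.11})$. Let $w=u-b-c^\circ$, and choose a constant integer $h$ with $|w|/h\le\ell$. For each reserved pair, the value of $W$ is within $\ell/h$ of $w/h$ with probability $\Omega(1)$. As $M\to\infty$, with probability $1-o(1)$ there are $h$ such pairs. Their union $F$ satisfies $|W(F)-w|\le\ell$.

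The set $u-W(F)-A$ now meets the ball of radius $2\ell$ around $c^\circ$ in volume $\Omega(s^{-0.11})$. So each item $i$ of the second group independently satisfies $u-W(F)-c_i\in A$ with probability $\Omega(s^{-0.11})$. With probability $1-o(1)$ one of them does. For this item and the corresponding $D$,
\[
\gap_u(D\cup F\cup\{i\})\le z_1+0.2\ln s+O(1)\le z^*.\qedhere
\]
\end{proof}

\subsection{Deleting Items from the Optimum}

We first delete the extra items. For $D\subseteq C$, let $S_t=S_t(D)$ consist of the $t$ extra items of $D$ with the largest penalties, where $t$ is at most the number of extra items.

\begin{lemma}
\label{lem:extra}
The set of all $u$ for which some $D\subseteq C$ with $\gap_u(D)\le z^*$ has one of the following properties is negligible.
\begin{enumerate}
\item[(i)] $D$ is not typical.
\item[(ii)] Some coordinate of $u-W(D)$ is less than $\delta$.
\item[(iii)] There are $t\ge1$ and $Y\subseteq C$ with $Y\ne D\setminus S_t$ and $\gap_{u-W(S_t)}(Y)\le z^*-R(S_t)$.
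\end{enumerate}
\end{lemma}

\begin{proof}
Condition on $\mathbf a$ satisfying (R1). By \eqref{eq:simplex} and Lemma~\ref{lem:count}(b), the volume in case (i) is $o(1)$. From now on $D$ is typical. Let $V(z)$ be the sum of the volumes in \eqref{eq:simplex} over all subsets of $C$ with penalty at most $z$. Lemma~\ref{lem:count}(a) gives
\begin{equation}
\label{eq:V}
V(z^*-h)=O(s^{d/2+0.2}e^{-h})\qquad\text{for all }h\ge0 .
\end{equation}

In case (ii), the relevant part of the simplex of $D$ has volume $O(\delta\gamma^{1-d}(1+z^*-R(D))^{d-1})$. By Lemma~\ref{lem:count}(a) and (c), a fixed $u$ lies in one of these parts with probability $O(\delta\gamma s^{0.2})=o(1)$.

In case (iii), first consider sets $Y$ that are far from $D$, and fix $u$. The costs in $D$ determine $W(D)$ and $W(S_t)$. By Lemma~\ref{lem:count}(c), both gap inequalities hold with probability at most $s^{-d+o(1)}$ times the product of the two simplex volumes. Since $D$ is typical,
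\[
\sum_{t\ge1}e^{-R(S_t)}\le2s^{-0.9}+ds\cdot s^{-2.7}=O(s^{-0.9}).
\]
Summing over $Y$, then $t$, then $D$, and using \eqref{eq:V} twice, we obtain a probability of at most
\[
s^{-d+o(1)}\cdot s^{d/2+0.2}\cdot s^{-0.9}\cdot s^{d/2+0.2}=s^{-0.5+o(1)} .
\]

For the remaining $Y$, substitute $u=W(D)+u'$ and integrate over $u'$, which ranges over a simplex determined by $\mathbf a$. For fixed $u'$, the second inequality confines $W(D\setminus S_t)-W(Y)$ to a fixed set of volume $O((s/\gamma)^d)$. As $Y\ne D\setminus S_t$, this difference has bounded density by (F2). The expected volume is therefore $O(V(z^*)\cdot s\cdot n^{0.35d}(s/\gamma)^d)=o(1)$.
\end{proof}

After the extra items are gone, we are left with $g\setminus H(D)$. We continue by raising the multiplier. Call $H\subseteq g$ \emph{blocked} if $g_{\tau\lambda}\setminus H$ is not isolated for some $\tau\in[1,1+s^6/n]$.

\begin{lemma}
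\label{lem:holes}
The set of all $u$ for which some typical $D$ with blocked $H(D)$ has $\gap_u(D)\le z^*$ is negligible.
\end{lemma}

\begin{proof}
Condition on $\mathbf a$ satisfying (R1), and fix $H\subseteq g\cap C$ with $R(H)\le0.3ds$. Let $T$ be the grid with spacing $n^{-1.01}$ in $[1,1+s^6/n]$ that starts at $1$. For $\tau\in T$, put
\[
R_\tau(y)=\gamma\sum_{i\in y\sd g_{\tau\lambda}}|p_i-\tau\lambda\cdot c_i|,\qquad
Z_\tau=\prod_{i\in C}\big(1+e^{-\gamma|p_i-\tau\lambda\cdot c_i|}\big).
\]

Suppose that $H$ is blocked. Then there are $x=g_{\tau'\lambda}\setminus H$ and $y\ne x$ with $f(y)\ge f(x)$ and $c(y)\le c(x)+\delta\one$. Let $\tau$ be the largest grid point with $\tau\le\tau'$. We have $x\subseteq g_{\tau\lambda}$. An item of $H\cap g_{\tau\lambda}$ contributes at most $r_i$ to $R_\tau(x)$. Every other item of $g_{\tau\lambda}\setminus x$ is a core item and contributes $O(\gamma n^{-1.01})$. Hence $R_\tau(x)\le0.3ds+o(1)$. The identity
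\[
\gamma(f(y)-f(x))=\gamma\tau\lambda\cdot(c(y)-c(x))+R_\tau(x)-R_\tau(y)
\]
now gives
\[
R_\tau(y)\le0.31ds\qquad\text{and}\qquad|c(y)-c(x)|=O(s^2/n).
\]
In particular, $x$ and $y$ agree with $g$ outside the core. So being blocked is determined by $\mathbf a$ and the core costs, and $x$ and $y$ differ in some core item $i$.

Fix $\tau$ and $i$, and condition on all core costs except $c_i$. As $\tau'$ varies, $x\setminus\{i\}$ takes at most $|C|+1$ values. The bound on $R_\tau(y)$ confines $y\setminus\{i\}$ to a fixed family of at most $e^{0.31ds}Z_{\tau,i}$ sets, where $Z_{\tau,i}\le Z_\tau$ is the product without its $i$th factor. For each choice of the two sets, $c_i$ must lie in one of two balls of radius $O(s^2/n)$. Consequently,
\[
\Pr[H\text{ is blocked}\mid\mathbf a]\le\Xi(\mathbf a):=n^{-0.69d+o(1)}\sum_{\tau\in T}\E[Z_\tau\mid\mathbf a].
\]
The density of $p_1-\tau\lambda\cdot c_1$ near $0$ is $\kappa+o(1)$. By independence of the items,
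\[
\E Z_\tau\le\exp\big(n\,\E e^{-\gamma|p_1-\tau\lambda\cdot c_1|}\big)=e^{(2+o(1))\nu}=n^{6d/\pi^2+o(1)} .
\]
As $6/\pi^2<0.608$ and $|T|=n^{0.01+o(1)}$, we get $\E\,\Xi\le n^{-0.07}$. The volume of each simplex is determined by $\mathbf a$. By \eqref{eq:V}, the expected volume in the lemma is thus $O(s^{d/2+0.2}\,\E\,\Xi)=o(1)$.
\end{proof}

\subsection{The Given Budget}
\label{sec:final}

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
\emph{Building the chain.} Let $\lambda\in\Lambda$ and $u=B-c(g_\lambda)$. Suppose that the instance is regular for $\lambda$, that $u$ avoids the sets of Lemmas~\ref{lem:exist}, \ref{lem:extra} and~\ref{lem:holes}, and that all $g_{\tau\lambda}$ are isolated. We show that the conclusion of the theorem follows.

Let $D=x^*\sd g_\lambda$. By \eqref{eq:gap} and Lemma~\ref{lem:exist}, $\gap_u(D)\le z^*$, so $D\subseteq C$. By Lemma~\ref{lem:extra}, $D$ is typical and $c(x^*)\le B-\delta\one$. For the budget $B-c(S_t)$, the solution $x^*\setminus S_t$ has gap $\gap_u(D)-R(S_t)$. A better solution would have a smaller gap and would thus deviate only in the core. Part (iii) of Lemma~\ref{lem:extra} excludes this. So for all $t\ge0$, the solution $x^*\setminus S_t$ is optimal for $B-c(S_t)$. It has slack at least $\delta$ in every constraint, and is therefore isolated.

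The last of these solutions is $g_\lambda\setminus H$ with $H=H(D)$. Delete its items in increasing order of $p_i/(\lambda\cdot c_i)$; these ratios are almost surely distinct. Every set obtained has the form $g_{\tau\lambda}\setminus H$ with $\tau\ge1$. If $\tau\le1+s^6/n$, it is isolated because $H$ is not blocked. By (R2), each hole has ratio $1+a_i/(\lambda\cdot c_i)=1+O(s^5/n)$. For larger $\tau$ the set therefore equals $g_{\tau\lambda}$, which is isolated by assumption. Read backwards, the deletions form the required chain.

\emph{Finding a multiplier.} Consider the convex function
\[
\Psi(\lambda)=\lambda\cdot B+\sum_i(p_i-\lambda\cdot c_i)_+ .
\]
Let $\rho$ be a large constant and $|h|=\rho/\sqrt n$. With reduced profits taken at $\lambda_0$,
\[
\Psi(\lambda_0+h)-\Psi(\lambda_0)=h\cdot(B-c(g_{\lambda_0}))+\sum_{a_i>0}(h\cdot c_i-a_i)_++\sum_{a_i\le0}(a_i-h\cdot c_i)_+ .
\]
Since $\E\,c(g_{\lambda_0})=B$, Chebyshev's inequality gives $|B-c(g_{\lambda_0})|\le\sqrt{\rho n}$ with probability $1-O(1/\rho)$. The first term is then at least $-\rho^{3/2}$.

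Take a finite $(\ell/2)$-net of the ball of radius $2\ell$ around $c^\circ$, and consider the balls of radius $\ell/2$ around its points. For every $h$, one of them satisfies $|h\cdot c|\ge\ell|h|$ throughout. With probability $1-o(1)$, for each of these balls and each sign there are $\Omega(\rho\sqrt n)$ items with $c_i$ in the ball, with $a_i$ of that sign, and with $|a_i|\le\ell|h|/2$. The two sums then add up to $\Omega(\rho^2)$ for all $h$ on the sphere. Hence, with probability $1-O(1/\rho)-o(1)$, the function $\Psi$ has a minimizer $\hat\lambda$ within distance $\rho/\sqrt n$ of $\lambda_0$.

At this minimizer, $B=\sum\theta_ic_i$ for some $\theta_i\in[0,1]$, where $\theta_i=1$ if $p_i>\hat\lambda\cdot c_i$ and $\theta_i=0$ if $p_i<\hat\lambda\cdot c_i$. Let $G$ consist of the $O(\rho^dn^{d/2})$ points of $n^{-1}\mathbb Z^d$ within distance $2\rho/\sqrt n$ of $\lambda_0$. For a suitable constant $C_1$, the point $\lambda\in G$ closest to $\hat\lambda$ satisfies
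\begin{equation}
\label{eq:near}
|B-c(g_\lambda)|\le\Delta_\lambda:=C_1\cdot\big|\{i:|p_i-\lambda\cdot c_i|\le C_1/n\}\big| .
\end{equation}

\emph{Summing over the grid.} Fix $\lambda\in G$, and condition on $\mathbf a$ and the core costs. This determines $\Delta_\lambda$, regularity, and the three negligible sets. Except with probability $e^{-\Omega(n)}$, there are $\Omega(n)$ items with $s^7/n<a_i\le a_0$. By (F2), $u=B-c(g_\lambda)$ then has conditional density $O(n^{-d/2})$.

Call $\lambda$ \emph{bad} if \eqref{eq:near} holds and, in addition, $|u|>U$, or the instance is not regular, or $u$ lies in one of the three sets. The count in \eqref{eq:near} is binomial with bounded mean, so $\E[\Delta_\lambda^d1_{\{\Delta_\lambda>U\}}]=O(1/U)$. Thus $\lambda$ is bad with probability
\[
O(n^{-d/2})\big(1/U+U^d/\omega^2+o(1)\big),
\]
where the constant in $O(\cdot)$ does not depend on $\rho$, $U$ or $\omega$. Some $\lambda\in G$ is therefore bad with probability $O(\rho^d(1/U+U^d/\omega^2))+o(1)$.

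The points of $G$ lie on one ray from the origin if $d=1$, and on $O(\rho^dn^{d/2})=O(\rho^dn^{d-1})$ rays if $d\ge2$. By Lemma~\ref{lem:greedy}, all $g_{\tau\lambda}$ with $\lambda\in G$ are isolated with probability $1-o(1)$.

If none of these failures occurs, the point of $G$ closest to $\hat\lambda$ meets the assumptions under which we built the chain. The total failure probability is
\[
O\big(1/\rho+\rho^d/U+\rho^dU^d/\omega^2\big)+o(1).
\]
It can be made arbitrarily small by choosing first $\rho$, then $U$, and then $\omega$ large enough.
\end{proof}

\section{Conclusions}
\label{sec:concl}

We have shown that the optimum of a random knapsack problem with a fixed number of constraints is, with high probability, joined to the empty set by single insertions within the Pareto set. As a result, Pareto optimization with standard bit mutation solves these problems exactly in polynomial time. With sliding window selection this holds for real costs and without any bound on the population size.

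The analysis is asymptotic and treats linear objectives. It leaves open whether the population of GSEMO stays polynomial for unrounded costs, and whether single-objective algorithms such as the (1+1)~EA need superpolynomial time on the same instances. It would also be interesting to know which nonlinear submodular functions admit such chains under random costs.

\begin{thebibliography}{99}
\small
\bibitem{BRV07} R.~Beier, H.~R\"oglin, B.~V\"ocking. The smoothed number of Pareto optimal solutions in bicriteria integer optimization. IPCO 2007.
\bibitem{BV04} R.~Beier, B.~V\"ocking. Random knapsack in expected polynomial time. \emph{J. Comput. Syst. Sci.} 69, 2004.
\bibitem{BV06} R.~Beier, B.~V\"ocking. Typical properties of winners and losers in discrete optimization. \emph{SIAM J. Comput.} 35, 2006.
\bibitem{BR15} T.~Brunsch, H.~R\"oglin. Improved smoothed analysis of multiobjective optimization. \emph{J. ACM} 62, 2015. arXiv:1111.1546.
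\bibitem{Cra21} V.~G. Crawford. Faster guarantees of evolutionary algorithms for maximization of monotone submodular functions. IJCAI 2021. arXiv:1908.01230.
\bibitem{DDM21} S.~S. Dey, Y.~Dubey, M.~Molinaro. Branch-and-bound solves random binary IPs in polytime. SODA 2021.
\bibitem{DENTT11} B.~Doerr, A.~Eremeev, F.~Neumann, M.~Theile, C.~Thyssen. Evolutionary algorithms and dynamic programming. \emph{Theor. Comput. Sci.} 412, 2011.
\bibitem{DF89} M.~E. Dyer, A.~M. Frieze. Probabilistic analysis of the multidimensional knapsack problem. \emph{Math. Oper. Res.} 14, 1989.
\bibitem{EL41} P.~Erd\H{o}s, J.~Lehner. The distribution of the number of summands in the partitions of a positive integer. \emph{Duke Math. J.} 8, 1941.
\bibitem{FN15} T.~Friedrich, F.~Neumann. Maximizing submodular functions under matroid constraints by evolutionary algorithms. \emph{Evol. Comput.} 23, 2015.
\bibitem{Fri93} B.~Fristedt. The structure of random partitions of large integers. \emph{Trans. Amer. Math. Soc.} 337, 1993.
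\bibitem{GM84} A.~V. Goldberg, A.~Marchetti-Spaccamela. On finding the exact solution of a zero-one knapsack problem. STOC 1984.
\bibitem{GKR11} J.~Gorski, K.~Klamroth, S.~Ruzika. Connectedness of efficient solutions in multiple objective combinatorial optimization. \emph{J. Optim. Theory Appl.} 150, 2011.
\bibitem{KB06} R.~Kumar, N.~Banerjee. Analysis of a multiobjective evolutionary algorithm on the 0--1 knapsack problem. \emph{Theor. Comput. Sci.} 358, 2006.
\bibitem{LPF13} A.~Liefooghe, L.~Paquete, J.~R. Figueira. On local search for bi-objective knapsack problems. \emph{Evol. Comput.} 21, 2013.
\bibitem{LV07} L.~Lov\'asz, S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Struct. Algorithms} 30, 2007.
\bibitem{Lue82} G.~S. Lueker. On the average difference between the solutions to linear and integer knapsack problems. In \emph{Applied Probability -- Computer Science: The Interface}, Vol.~1, 1982.
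\bibitem{Lue98} G.~S. Lueker. Exponentially small bounds on the expected optimum of the partition and subset sum problems. \emph{Random Struct. Algorithms} 12, 1998.
\bibitem{NU69} G.~L. Nemhauser, Z.~Ullmann. Discrete dynamic programming and capital allocation. \emph{Management Sci.} 15, 1969.
\bibitem{NR24} F.~Neumann, G.~Rudolph. Archive-based single-objective evolutionary algorithms for submodular optimization. PPSN 2024. arXiv:2406.13414.
\bibitem{NS18} F.~Neumann, A.~M. Sutton. Runtime analysis of evolutionary algorithms for the knapsack problem with favorably correlated weights. PPSN 2018.
\bibitem{NW23} F.~Neumann, C.~Witt. Fast Pareto optimization using sliding window selection. ECAI 2023. arXiv:2305.07178.
\bibitem{Pis05} D.~Pisinger. Where are the hard knapsack problems? \emph{Comput. Oper. Res.} 32, 2005.
\bibitem{QSYT17} C.~Qian, J.-C. Shi, Y.~Yu, K.~Tang. On subset selection with general cost constraints. IJCAI 2017.
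\bibitem{Sto65} C.~Stone. A local limit theorem for nonlattice multi-dimensional distribution functions. \emph{Ann. Math. Statist.} 36, 1965.
\bibitem{Wit05} C.~Witt. Worst-case and average-case approximations by simple randomized search heuristics. STACS 2005.
\end{thebibliography}

\end{document}
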